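# The Critical Exponent of Agreement in Interactive Common Reconstruction of Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how reliable the agreement in two-terminal common reconstruction can be made. The terminals observe i.i.d. copies of $X\sim\mathcal N(0,S)$ and $Y=X+V$, with $V\sim\mathcal N(0,1)$ independent of $X$. They use deterministic fixed-length codes with any number of rounds, and their outputs must differ with probability at most $e^{-nE+o(n)}$. For reproducing $X$ with mean squared error $0<D<S$, we show that a sum rate below Shannon's rate $\frac12\log(S/D)$ is achievable if and only if $E<S-D$. One bit of feedback attains this threshold. For one-way codes the threshold is exactly $(S-D)/4$. For arbitrary functions of the same sources, codes of sum rate $R$ with $E>(S+\frac14)(1-e^{-2R})$ can be made to agree with probability one at no cost in rate, by changing their outputs with vanishing probability. An example shows that the term $\frac14$ cannot be dropped.

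## I. Introduction

When two terminals act on a lossy description of their data, a small distortion is often harmless, while an unnoticed difference between their two descriptions is not. The common reconstruction constraint addresses this by requiring identical outputs. It leaves open how small the probability of disagreement can be made, and at what rate.

Steinberg [3] added this constraint to the Wyner–Ziv problem [2]. His decoder uses the side information to resolve a bin index, which lowers the rate but leaves a chance of decoding the wrong codeword. Lapidoth, Malär and Wigger [4] relaxed the constraint to a distortion between the two outputs.

Rezagah and Erkip [1] combined these constraints with the interactive model of Ma and Ishwar [5]. They studied Gaussian sources and used the reproduction of $X$ to compare interactive and one-way codes. They describe common reconstruction as agreement with probability one, while their formal definition asks for a vanishing probability of disagreement.

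In this paper we determine how far that requirement can be strengthened before the whole benefit of side information is lost. For the reproduction of $X$ this happens at a finite exponent, which we find exactly, both with unlimited interaction and with none. We then bound the corresponding exponent for arbitrary functions. The main tool is a lower bound on the Gaussian probability of the rectangles obtained by exchanging the sides of two given rectangles (Lemma 2).

Several neighboring questions have been studied. Kelly and Wagner [6] bound the excess-distortion exponent of Wyner–Ziv coding, and Cao [7] gives second-order rates for Gaussian common reconstruction with a single message. Our feedback scheme uses Forney's erasure decoding [8], which Merhav [10] analyzed for random Slepian–Wolf codes. A factor of four is familiar from decision feedback on the Gaussian channel at zero rate [8], [9]. These works do not give a converse for interactive source codes, and to our knowledge the thresholds below are new. Our converse uses inequalities of Blaschke–Santaló type [11]–[13] and a single-rectangle form of Courtade's entropy power inequality [14]. It also borrows the averaging and subcode ideas behind the Plotkin and Elias bounds. The comparison of straight and crossed rectangles appears in secret key agreement in [16].

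## II. System Model

Terminal $\mathbb T_A$ observes $X^n$ and terminal $\mathbb T_B$ observes $Y^n$. The pairs are i.i.d., with $X\sim\mathcal N(0,S)$, $S>0$, and $Y=X+V$, where $V\sim\mathcal N(0,1)$ is independent of $X$. This is the Gaussian model of [1], scaled so that $\sigma_V^2=1$. Logarithms are natural.

The terminals exchange messages $M=(M_1,\dots,M_t)$ from finite sets $\mathcal M_j$. Each message is a Borel function of the sender's source and the earlier messages. The number of rounds may grow with $n$, and simultaneous transmission is a special case. The sum rate is $R_n=\frac1n\sum_j\log|\mathcal M_j|$. A *one-way* code has a single message, sent by $\mathbb T_A$.

At the end, the terminals output $K_A(X^n,M)$ and $K_B(Y^n,M)$. Each output is a point of a Euclidean space listing that terminal's reconstructions of both desired functions, $f_A$ and $f_B$. Let
$$P_n=\Pr(K_A\ne K_B).$$
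A sequence of codes has *rate* $R$ and *exponent* $E>0$ if $\limsup R_n\le R$ and $P_n\le e^{-nE+o(n)}$. It has *sure agreement* if $P_n=0$.

To reproduce $X$, we take $f_A$ constant and $f_B=X$, so that $K_A,K_B\in\mathbb R^n$, and require
$$\limsup_n \tfrac1n\mathbb E|X^n-K_B|^2\le D .$$
Let $R(D,E)$ be the infimum of the rates achievable with exponent $E$, and let $R_\to(D,E)$ be the same infimum over one-way codes. Ignoring $Y^n$ gives sure agreement, so for $0<D<S$,
$$R(D,E)\le R_\to(D,E)\le R_0(D):=\tfrac12\log(S/D).$$

**Remark 1.** The inputs that produce a transcript $m$ form a rectangle $A_m\times B_m$. Let $A_{mk}\subset A_m$ and $B_{mk}\subset B_m$ be the sets on which the respective outputs equal $k$. We call $A_{mk}\times B_{mk}$ a *cell* if it has positive probability. The source law is equivalent to a product measure, and independent variables can coincide only at their atoms, up to a null event. Hence the agreement event is, up to a null set, a countable disjoint union of cells. For $k\ne l$, the terminals disagree on all of $A_{mk}\times B_{ml}$.

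## III. Main Result

In this section we find the exponent at which side information stops being useful for reproducing $X$.

**Theorem 1.** *Let $0<D<S$ and $E>0$. Then*
$$R(D,E)<R_0(D)\iff E<S-D,$$
$$R_\to(D,E)<R_0(D)\iff E<\tfrac14(S-D).$$
*For $E<S-D$, a rate below $R_0(D)$ is achieved by one message from $\mathbb T_A$ followed by one bit from $\mathbb T_B$. Moreover, for all $E>0$,*
$$R(D,E)\ge\frac12\log\frac{S}{\max\{D,S-E\}},\qquad R_\to(D,E)\ge\frac12\log\frac{S}{\max\{D,S-4E\}}. \tag{1}$$

*Proof:* See Appendix II, which uses the lemmas of Appendix I. ∎

**Remark 2.** In the unscaled notation of [1], the thresholds are $(\sigma_X^2-D)/\sigma_V^2$ and $(\sigma_X^2-D)/(4\sigma_V^2)$.

**Remark 3.** If only $P_n\to0$ is required, Steinberg's scheme [3] achieves the rate $R_0(D)-\frac12\log\frac{S+1}{D+1}$. This saving is unbounded as $S$ grows. All of it is lost once $E\ge S-D$, and in particular under sure agreement, however many rounds are used.

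**Corollary 1.** *If $\frac14(S-D)\le E<S-D$, then no one-way code benefits from the side information, while one bit of feedback saves a positive rate.*

*Proof:* In this range Theorem 1 gives $R_\to(D,E)=R_0(D)$, and a smaller rate with one feedback bit. ∎

## IV. Other Functions

We now allow arbitrary functions of the Gaussian sources. Beyond a threshold close to that of Theorem 1, exponential agreement costs as much as sure agreement.

**Theorem 2.** *Suppose that a sequence of codes has rate $R$ and exponent*
$$E>\left(S+\tfrac14\right)\left(1-e^{-2R}\right). \tag{2}$$
*Then sure agreement can be obtained by appending two messages of $O(\log n)$ bits and replacing both outputs by a fixed default on an event of vanishing probability.*

*Proof:* See Appendix III. ∎

**Remark 4.** The rates of the original rounds are unchanged. With a constant default sequence, the limiting distortions do not increase if the distortion measures are bounded, or if they are quadratic and the functions are square integrable.

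The threshold of Theorem 1 equals $S(1-e^{-2R_0(D)})$, so one might expect (2) to hold without the term $\frac14$. This is false.

**Theorem 3.** *For every $S>0$ there is a finite-valued function $f_B$, with $f_A$ constant, that has the following property at Hamming distortion zero. Three-round codes achieve an exponent $E>S$ at a rate strictly below the least rate for sure agreement.*

*Proof:* Let $U_1=\mathbb I(|Y|\le1)$. The function $\mu(x)=\mathbb E[Y|X=x,U_1=1]$ is odd, bounded and nonzero, so it is linearly independent of $x$. Consider the vectors $\mathbb E[\varphi(X)(X,\mu(X))\,|\,U_1=1]$ with $\varphi$ odd and $|\varphi|\le1$. They form a symmetric convex set with nonempty interior. By Lyapunov's convexity theorem, each is attained by a $\pm1$-valued $\varphi$. Choose such a $\varphi$ with
$$a:=\mathbb E[\varphi(X)X|U_1=1]>0>b:=\mathbb E[\varphi(X)Y|U_1=1].$$
Put $U=U_1\varphi(X)$. By symmetry, $\mathbb E[X|U]=aU$ and $\mathbb E[Y|U]=bU$.

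Let $P$ be the law of $(U,X,Y)$ and let $\tilde P=P_UP_{X|U}P_{Y|U}$. The level sets of $U$ are rectangles, so $\log(dP/d\tilde P)$ is $xy$ plus a function of $(u,x)$ plus a function of $(u,y)$. Therefore
$$D(P\|\tilde P)+D(\tilde P\|P)=\mathbb E_P[XY]-\mathbb E_{\tilde P}[XY]=S-ab\,\mathbb E[U^2]>S.$$
Take finite quantizations $X'$ of $X$ and $Y'$ of $Y$ that determine $\varphi(X)$ and $U_1$, respectively. Let $P'$ and $\tilde P'$ be the induced laws of $(U,X',Y')$, and put
$$I=D(P'\|\tilde P')=I(X';Y'|U),\qquad \Lambda=D(\tilde P'\|P').$$
For sufficiently fine quantizations, $I+\Lambda>S$. Set $f_B=(X',Y')$.

Under sure agreement, each transcript has at most one cell, by Remark 1. The output is then almost surely a function of $M$, and Shannon's converse gives $R\ge H(X',Y')$.

For the code, fix a small $\epsilon>0$ and use strong typicality with all slack terms below $\epsilon/10$. A terminal that cannot complete its step announces failure, and both then output a default.

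1. $\mathbb T_B$ sends the index of $U_1^n$ in its typical set.
2. $\mathbb T_A$ checks that $(U^n,X'^n)$ is typical. It sends the index of $U^n$ given $U_1^n$, and a random bin index of $X'^n$ at rate $H(X'|U)-\epsilon$. The *list* consists of the sequences in this bin that are typical with $U^n$.
3. $\mathbb T_B$ accepts a list member if it is $P'$-typical with $(U^n,Y'^n)$ and every other member $x'^n$ has empirical mutual information $\hat I(x'^n;Y'^n|U^n)\le2\epsilon$. It then sends the index of $Y'^n$ given $U^n$ and the accepted sequence.

The sum rate is at most $H(X',Y')-\epsilon/2$. At most $e^{n(H(X'|U)-3\epsilon/2)}$ typical sequences have $\hat I>2\epsilon$. With probability tending to one, no wrong one falls in the bin, and the true sequence is accepted.

A disagreement requires that a wrong sequence be accepted, and this requires two events. First, the true sequence has $\hat I\le2\epsilon$. By Pinsker's inequality, the type of $(U^n,X'^n,Y'^n)$ is then close to $\tilde P'$. This has probability at most $e^{-n(\Lambda-\delta_\epsilon)}$, where $\delta_\epsilon\to0$ as $\epsilon\to0$. Second, a different sequence that is typical with $(U^n,Y'^n)$ falls in the same bin. Given the sources, this has probability at most $e^{-n(I-2\epsilon)}$.

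By Markov's inequality, some fixed binning has vanishing failure probability and exponent $I+\Lambda-\delta_\epsilon-2\epsilon$. This exceeds $S$ for small $\epsilon$. ∎

## V. Conclusion

We have found the exact agreement exponent at which side information becomes useless for the common reconstruction of a scalar Gaussian source. One feedback bit multiplies it by four, and further interaction does not raise it. For arbitrary functions we have bounded the exponent beyond which agreement might as well be sure. We have not determined $R(D,E)$ below the threshold, nor the best constant in (2).

## Appendix I: Gaussian Rectangles

In the appendices we drop the superscript $n$, so that $X,Y,V\in\mathbb R^n$. In Lemmas 1 and 2, $P$ is any nondegenerate Gaussian law with a density of the form $\alpha(x)\beta(y)e^{\langle x,y\rangle}$. After conditioning on a rectangle of positive probability, all moments and entropies remain finite. Write
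$$N(X,Y)=\frac{e^{h(X,Y)/n}}{2\pi e},$$
and let $H_2$ denote the binary entropy function.

**Lemma 1.** *If $(X,Y)\sim P(\cdot\,|A\times B)$ and $0<\lambda<1$, then*
$$\tfrac1nI(X;Y)\ge\lambda\log N(X,Y)+\tfrac12H_2(\lambda).$$

Courtade [14, Theorem 2] gives this inequality on average over the outcomes of a two-message protocol. We need it for each single rectangle.

*Proof:* For $\tau>0$, let $W_1\sim\mathcal N(0,\lambda\tau I)$ and $W_2\sim\mathcal N(0,(1-\lambda)\tau I)$ be independent of each other and of $(X,Y)$. Put $O_1=\lambda\tau Y+W_1$ and $O_2=(1-\lambda)\tau Y+W_2$. Define
$$F(\tau)=\lambda h(X+W_1|Y)+h(Y|X,O_1,O_2)-(1-\lambda)h(Y|O_2),$$
$$\xi=\frac{\mathbb E[W_1|X+W_1,Y]}{\lambda\tau},\qquad \zeta=Y-\mathbb E[Y|X,O_1,O_2],\qquad \omega=Y-\mathbb E[Y|O_2].$$
De Bruijn's identity says that the derivative of entropy with respect to the added noise variance is half the Fisher information. The I-MMSE identity [15] says that the derivative of mutual information with respect to the signal-to-noise ratio is half the minimum mean squared error. Together they give
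$$2F'(\tau)=\lambda^2\mathbb E|\xi|^2-\mathbb E|\zeta|^2+(1-\lambda)^2\mathbb E|\omega|^2 .$$

The density of $Y$ given $(X,O_1,O_2)$ is proportional to
$$\mathbb I_B(y)\,\beta(y)\exp\big(\langle y,X+O_1+O_2\rangle-\tau|y|^2/2\big).$$
Thus $\zeta$ is a function of $(X+W_1,Y,W_2)$. It is also orthogonal to $O_1$, so
$$\mathbb E\langle\xi,\zeta\rangle=\frac{\mathbb E\langle W_1,\zeta\rangle}{\lambda\tau}=-\mathbb E\langle Y,\zeta\rangle=-\mathbb E|\zeta|^2 .$$
Further, $\mathbb E\langle\omega,\zeta\rangle=\mathbb E|\zeta|^2$. Since $\omega$ is a function of $(Y,W_2)$, we also have $\mathbb E\langle\xi,\omega\rangle=0$. It follows that
$$2F'(\tau)=\mathbb E\,|(1-\lambda)\omega-\lambda\xi-\zeta|^2\ge0 .$$

As $\tau\to0$, the observations carry $O(\tau)$ information about $Y$, and $h(X+W_1|Y)\ge h(X|Y)$. Hence
$$F(0+)\ge\lambda h(X|Y)+h(Y|X)-(1-\lambda)h(Y)=\lambda h(X,Y)-I(X;Y).$$
As $\tau\to\infty$, Gaussian maximality of entropy gives
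$$h(X+W_1|Y)\le\tfrac n2\log(2\pi e\lambda\tau)+o(1),\qquad h(Y|X,O_1,O_2)\le\tfrac n2\log\tfrac{2\pi e}{\tau}.$$
Entropy is continuous under vanishing Gaussian noise when the variance is finite, so
$$h(Y|O_2)=\tfrac n2\log\tfrac{2\pi e}{(1-\lambda)\tau}+o(1).$$
Therefore $F(\infty)\le n\lambda\log(2\pi e)-\frac n2H_2(\lambda)$. The inequality $F(0+)\le F(\infty)$ gives the lemma. ∎

**Lemma 2.** *Let $P_{ij}=P(A_i\times B_j)$, with $P_{11},P_{22}>0$. Let $(X_i,Y_i)\sim P(\cdot\,|A_i\times B_i)$, $i=1,2$, be independent, and put $N_i=N(X_i,Y_i)$. Then*
$$\log\frac{P_{12}P_{21}}{P_{11}P_{22}}\ge-\mathbb E\langle X_1-X_2,Y_1-Y_2\rangle+2nN_1N_2 .$$

Without the last term, this is Jensen's inequality. That term produces the $-D$ in the threshold $S-D$.

*Proof:* We use [12, Theorem 1.1], which extends [11] to functions that are not even. Let $0<p<1$, $q=p/(p-1)$ and $\mathcal L\psi(y)=\int\psi(x)e^{\langle x,y\rangle}dx$. The theorem states that every nonnegative $\psi\in L^p(\mathbb R^n)$ satisfies
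$$\sup_{z}\big\|e^{\langle z,\cdot\rangle}\mathcal L\psi\big\|_q\ge C_p\|\psi\|_p,\qquad C_p=\big[p^{1/p}(-q)^{-1/q}\big]^{n/2}(2\pi)^{n/q}. \tag{3}$$

Let $a_i=\mathbb EX_i$, $b_j=\mathbb EY_j$, $\alpha_i=\alpha\mathbb I_{A_i}$ and $\psi(x)=\alpha_i(x)e^{\langle x,b_j\rangle}$. Apply the Gibbs inequality $\log\int e^{u}\ge\mathbb Eu(Z)+h(Z)$ with $Z=Y_j$, with $Z=Y_j-b_j$, and with $Z=X_i$. Since $q<0$, for every $z$ we get
$$\begin{aligned}
\log P_{ij}&\ge\mathbb E\log\beta(Y_j)+\mathbb E\log\mathcal L\alpha_i(Y_j)+h(Y_j),\\
\log\|e^{\langle z,\cdot\rangle}\mathcal L\psi\|_q&\le\mathbb E\log\mathcal L\alpha_i(Y_j)+h(Y_j)/q,\\
\log\|\psi\|_p&\ge\mathbb E\log\alpha(X_i)+\langle a_i,b_j\rangle+h(X_i)/p .
\end{aligned}$$
Combining these with (3),
$$\log P_{ij}\ge\mathbb E\log\alpha(X_i)+\mathbb E\log\beta(Y_j)+\langle a_i,b_j\rangle+\frac{h(X_i)+h(Y_j)}p+\log C_p .$$
On the diagonal we have the identity
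$$\log P_{ii}=\mathbb E\log\alpha(X_i)+\mathbb E\log\beta(Y_i)+\mathbb E\langle X_i,Y_i\rangle+h(X_i,Y_i).$$
Hence
$$\log\frac{P_{12}P_{21}}{P_{11}P_{22}}+\mathbb E\langle X_1-X_2,Y_1-Y_2\rangle\ge\sum_{i=1}^2\Big[\frac{h(X_i)+h(Y_i)}p-h(X_i,Y_i)+\log C_p\Big].$$

Take $1/p=1+\theta$ with $\theta>0$, and $\lambda=1-p$. Then
$$\tfrac1n\log C_p=-\tfrac12\big[(1+\theta)\log(1+\theta)+\theta\log\theta\big]-\theta\log2\pi,$$
$$H_2(\lambda)/p=(1+\theta)\log(1+\theta)-\theta\log\theta .$$
The $i$th bracket equals $\theta h(X_i,Y_i)+I(X_i;Y_i)/p+\log C_p$. By Lemma 1, it is at least $n\theta\log(eN_i^2/\theta)$. Choose $\theta=N_1N_2$. ∎

From now on $P$ is the source law. Fix $s\ge0$ and let $G=\sqrt s\,X+V'$, where $V'$ is an independent standard Gaussian vector. The code does not see $G$. The variance of each coordinate of $X$ given $G$ is $S_s=S/(1+sS)$. We will use the following fact.

**(T)** Let $Q=P(\cdot\,|\Omega)$ with $P(\Omega)\ge e^{-o(n)}$. Passing from $P$ to $Q$ changes by $o(n)$ the expected inner products and the finite conditional differential entropies of fixed linear combinations of $X,V,G$.

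For inner products, this follows from Bernstein's inequality. For entropies, $h_Q(Z|Z')$ equals $-\mathbb E_Q\log p(Z|Z')$, the expectation of a quadratic, minus a divergence that lies between $0$ and $-\log P(\Omega)$.

**Lemma 3.** *Consider codes of rate $R$ and exponent $E$, and integers $L=L_n\to\infty$ with $\frac1n\log L\to\kappa$. For each transcript $m$ and value $g$ of $G$, let a possibly empty family of rectangles $A_{mk}(g)\times B_{mk}$ be chosen measurably inside the cells of $m$. Assume that:*

1. *under $P(\cdot\,|G=g)$, each rectangle carries at most a fraction $1/(2L)$ of the probability of its family;*
2. *with probability at least $e^{-o(n)}$, the pair $(X,Y)$ lies in a rectangle of the family of $(M,G)$;*
3. *$P(Y\in B_{mk}|X=x)\ge e^{-nr-o(n)}$, uniformly over $m,k,g$ and $x\in A_{mk}(g)$.*

*Then*
$$E\le S_s\big(1-e^{-2(R+\kappa)}\big)+\tfrac14\big(1-e^{-2r}\big)-\kappa . \tag{4}$$
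*Without assumption 3, (4) holds with $r=R$.*

*Proof:* **Step 1: grouping.** Fix $(m,g)$ whose family has conditional probability $\gamma>0$. Go through its rectangles in a fixed order, and close a group as soon as its probability reaches $\gamma/(2L)$. Each closed group has probability below $\gamma/L$, so we can form $L$ groups.

Let $A_j$ and $B_j$ be the unions of the sides in group $j$. If necessary, cut $A_j$ by a half-space $\{x_1\le c\}$ so that $P(A_j\times B_j|g)=\gamma/(2L)$ exactly. The $A_j$ are pairwise disjoint, as are the $B_j$. For $j\ne l$, the terminals disagree on $A_j\times B_l$.

Let $\Omega$ be the event that $(X,Y)$ lies in one of the rectangles $A_j\times B_j$ of $(M,G)$, and let $J$ be its index. The probability of $\Omega$ is half the probability in assumption 2, so (T) applies to $Q=P(\cdot\,|\Omega)$. Under $Q$, the index $J$ is uniform given $(M,G)$.

**Step 2: averaging.** Apply Lemma 2 to $P(\cdot\,|g)$ and each pair of groups, and write $\Delta_{jl}=\mathbb E\langle X_j-X_l,Y_j-Y_l\rangle$. Using $P_{jl}+P_{lj}\ge2\sqrt{P_{jl}P_{lj}}$ and convexity,
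$$P(K_A\ne K_B,M=m\,|\,g)\ge\frac\gamma2(L-1)\exp\Big(\operatorname*{avg}_{j\ne l}\big[nN_jN_l-\tfrac12\Delta_{jl}\big]\Big). \tag{5}$$

Put $\tilde X=X-\mathbb E_P[X|G]$ and $\tilde Y=\tilde X+V$. This shift does not change $\Delta_{jl}$. Let $a_j,b_j$ be the means of $\tilde X,\tilde Y$ in group $j$, and let $\bar a,\bar b$ be their averages over $j$. Then
$$\operatorname*{avg}_{j\ne l}\tfrac12\Delta_{jl}=\mathbb E_Q[\langle\tilde X,\tilde Y\rangle|m,g]-\langle\bar a,\bar b\rangle+\frac{\operatorname{avg}_j\langle a_j,b_j\rangle-\langle\bar a,\bar b\rangle}{L-1}.$$
By (T), the first term has $Q$-mean $nS_s+o(n)$, and the last has $Q$-mean $O(n/L)$. With $\bar v=\bar b-\bar a=\mathbb E_Q[V|M,G]$, we have $\langle\bar a,\bar b\rangle\ge-|\bar v|^2/4$. Sum (5) over $m$, integrate over $g$, and apply Jensen's inequality. This gives
$$-\tfrac1n\log P_n\le S_s+\frac{\mathbb E_Q|\bar v|^2}{4n}-\Big(\frac{e^{h_Q(X,Y|M,G,J)/n}}{2\pi e}\Big)^2-\kappa+o(1). \tag{6}$$

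**Step 3: two entropy bounds.** By (T),
$$h_Q(X,Y|M,G,J)\ge h_Q(X,Y|G)-nR_n-\log L\ge n\log\big(2\pi e\sqrt{S_s}\big)-n(R+\kappa)-o(n).$$
So the squared term in (6) is at least $S_se^{-2(R+\kappa)}-o(1)$.

Under $Q$ and given $(X,M,G)$, the vector $V$ is a standard Gaussian conditioned on $X+V\in B_J$. By assumption 3, this event has probability at least $e^{-nr-o(n)}$. Since $\mathbb E_Q|V|^2=n+o(n)$,
$$h_Q(V|M,G)\ge h_Q(V|X,M,G)\ge\tfrac n2\log(2\pi e)-nr-o(n).$$
Without assumption 3, the bound $h_Q(V|M,G)\ge h_Q(V|G)-nR_n$ gives the same lower bound with $r=R$.

Gaussian maximality of entropy now yields $\mathbb E_Q|V-\bar v|^2\ge ne^{-2r}-o(n)$. Hence $\mathbb E_Q|\bar v|^2\le n(1-e^{-2r})+o(n)$. Substituting in (6) proves (4). ∎

## Appendix II: Proof of Theorem 1

### A. Achievability

Let $\Gamma=S-D$. Fix $0<\eta<\Gamma/2$, and then $0<\epsilon<R_0(D)$ with
$$2\epsilon<\min\Big\{\frac{\eta^2}{2S^2},\frac{\eta^2}{4(S+\eta)}\Big\}.$$
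Draw codewords $u_k$ independently and uniformly from the sphere of radius $\sqrt{n\Gamma}$. Arrange them in $\lceil e^{n(R_0(D)-\epsilon)}\rceil$ bins of size $\lceil e^{2n\epsilon}\rceil$.

Terminal $\mathbb T_A$ finds the first $k$ with $\langle X,u_k\rangle\ge n\Gamma$. It checks that every other $u_l$ in the same bin satisfies
$$|\langle X,u_l\rangle|\le n\eta,\qquad|\langle u_k,u_l\rangle|\le n\eta .$$
If so, it sends the bin index. Otherwise, or if there is no such $k$, it announces failure and both terminals output $0$.

For $|X|^2=nS+o(n)$, the cap $\{u:\langle X,u\rangle\ge n\Gamma\}$ has measure $e^{-nR_0(D)+o(n)}$, so $k$ exists with probability tending to one. Given $(X,k,u_k)$, each other codeword has at most twice the uniform density. By the spherical tail bound, it fails the check with probability $O(e^{-n\eta^2/(2S^2)})$. Thus the failure probability vanishes. On success, for the other codewords $u_l$ of the bin,
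$$|X-u_k|^2\le|X|^2-n\Gamma,\quad\langle X,u_k-u_l\rangle\ge n(\Gamma-\eta),\quad|u_k-u_l|^2\le2n(\Gamma+\eta). \tag{7}$$

*One-way code.* $\mathbb T_A$ outputs $u_k$, and $\mathbb T_B$ outputs the codeword in the bin that maximizes $\langle Y,u\rangle$. A disagreement requires $\langle V,u_l-u_k\rangle\ge n(\Gamma-\eta)$ for some $l$. The exponent is therefore at least
$$\frac{(\Gamma-\eta)^2}{4(\Gamma+\eta)}-2\epsilon .$$

*One feedback bit.* $\mathbb T_B$ looks for a codeword $u_l$ in the bin with $\langle Y,u_l-u_i\rangle\ge n(\Gamma-2\eta)$ for all other $u_i$ in the bin. It reports whether one exists. If so, the terminals output $u_k$ and $u_l$, and otherwise both output $0$.

The true codeword passes this test unless $\langle V,u_i-u_k\rangle>n\eta$ for some $i$. This has vanishing probability by the choice of $\epsilon$. A wrong codeword passes only if $\langle V,u_l-u_k\rangle\ge n(2\Gamma-3\eta)$. The exponent is therefore at least
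$$\frac{(2\Gamma-3\eta)^2}{4(\Gamma+\eta)}-2\epsilon .$$

Both exponent bounds hold for every codebook. Fix codebooks with vanishing failure probability. By (7) and uniform integrability, the distortion is at most $D+o(1)$. The rate is $R_0(D)-\epsilon$, and as $\eta\to0$ the two exponents tend to $\Gamma/4$ and $\Gamma$.

### B. Converse for interactive codes

Consider codes with distortion $D$, exponent $E>0$ and rate $R<R_0(D)$. Put $D_0=Se^{-2R}>D$. We prove that
$$E\le S-D_0 . \tag{8}$$
This gives both $E<S-D$ and the first bound in (1).

**Step 1: choosing $r$.** Fix $D_1\in(D,D_0)$. By Markov's inequality, the event $\{K_A=K_B,\ |X-K_A|^2\le nD_1\}$ has probability at least $1-D/D_1-o(1)$.

For $x\in A_{mk}$, let $\ell_{mk}(x)=-\log P(Y\in B_{mk}|X=x)$. Each $x$ lies in at most one set $A_{mk}$ per transcript. So the probability of agreeing with $\ell_{MK_A}(X)>nR_n+\sqrt n$ is at most $e^{-\sqrt n}$. Hence there is an integer $0\le i_n\le nR_n+\sqrt n$ for which the event
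$$\Omega_0=\{K_A=K_B,\ |X-K_A|^2\le nD_1,\ i_n\le\ell_{MK_A}(X)<i_n+1\}$$
has probability at least $c/n$, for a constant $c>0$. Pass to a subsequence on which $i_n/n\to r\in[0,R]$.

**Step 2: a family of bounds.** We claim that (4) holds for all $s,\kappa\ge0$ with
$$R+\kappa-r\le\frac12\log\frac{s+1/D_0}{s+1/S}. \tag{9}$$
Let $d=D_1/(1+sD_1)$ and $\hat x_k(g)=k+\sqrt s\,d\,(g-\sqrt s\,k)$. For a small $\epsilon>0$, let $A_{mk}(g)$ consist of those $x\in A_{mk}$ with
$$i_n\le\ell_{mk}(x)<i_n+1,\qquad|x-\hat x_k(g)|^2\le n(d+\epsilon),\qquad|x-\mathbb E[X|g]|^2\ge n(S_s-\epsilon).$$
We have
$$X-\hat x_k(G)=(d/D_1)(X-k)-\sqrt s\,d\,V',\qquad d^2/D_1+sd^2=d,$$
and $V'$ is independent of $(X,Y)$. So the last two conditions remove only an exponentially small probability from $\Omega_0$.

The set $A_{mk}(g)$ has volume at most $(2\pi e(d+\epsilon))^{n/2}$, and the third condition bounds the conditional density of $X$ on it. Thus
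$$P(A_{mk}(g)\times B_{mk}\,|\,g)\le e^{-i_n}\Big(\frac{d+\epsilon}{S_s}\Big)^{n/2}e^{n\epsilon/(2S_s)}.$$
Since $D_1<D_0$, the quantity $\frac12\log(S_s/d)$ strictly exceeds the right side of (9). For small $\epsilon$, there is therefore an $\eta>0$ such that the last display is at most $e^{-n(R+\kappa+2\eta)}$ for large $n$.

Discard the families whose total conditional probability is below $e^{-n(R+\eta)}$. There are at most $e^{nR_n}$ transcripts, so this removes an exponentially small probability. The remaining families satisfy the assumptions of Lemma 3 with $L=\lceil ne^{n\kappa}\rceil$. This proves the claim.

**Step 3: choosing $s$ and $\kappa$.** There are three cases.

*Case $S<\frac14$.* Take $s=0$ and $\kappa=r$, so that (9) holds with equality. Since $D_0\le S<\frac14$ and $1-e^{-2r}\le2r$, (4) gives
$$E\le S-D_0+\big(D_0+\tfrac14\big)\big(1-e^{-2r}\big)-r\le S-D_0 .$$

*Case $S\ge\frac14$ and $r<R$.* Take $\kappa=0$. Since $D_0/S<e^{-2r}\le1$, there is an $s\ge0$ with $(1+sD_0)/(1+sS)=e^{-2r}$. Again (9) holds with equality, and
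$$S_s(1-e^{-2R})=\frac{S-D_0}{1+sS}=S-D_0-S\big(1-e^{-2r}\big).$$
So (4) gives $E\le S-D_0-(S-\frac14)(1-e^{-2r})\le S-D_0$.

*Case $S\ge\frac14$ and $r=R$.* With $\kappa=0$, (9) holds for every $s$. Letting $s\to\infty$ in (4) gives $E\le\frac14(1-e^{-2R})\le S-D_0$.

This proves (8).

### C. Converse for one-way codes

Keep $R$, $D_0$ and $D_1$ as above. We prove that $E\le(S-D_0)/4$, which gives the remaining assertions of Theorem 1.

Now $M$ and $K_A$ depend only on $X$. Consider the disjoint sets
$$\{x\in A_{mk}:\ |x-k|^2\le nD_1,\ |x|^2\ge n(S-\epsilon)\}.$$
Their total probability is bounded away from zero. For small $\epsilon$, the volume bound shows that each has probability at most $e^{-n(R+2\eta)}$, for some $\eta>0$.

Discard the messages whose sets have total probability below $e^{-n(R+\eta)}$. Group the remaining sets as in Step 1 of Lemma 3, with $L=n$. For each retained $m$, this gives equally probable sets $A_1,\dots,A_L$ on which $K_A$ has pairwise disjoint ranges. Let $\Omega$ be the union of all these sets, and let $Q=P(\cdot\,|\Omega)$. The probability of $\Omega$ is bounded away from zero. Let $X_j$ have the law of $X$ given $A_j$, with mean $a_j$ and entropy power $\nu_j=e^{2h(X_j)/n}/(2\pi e)$.

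Fathi's inequality [13, Theorem 1.1] states that
$$W_2^2(\mu,\mu')\le2D(\mu\|\mathcal N(0,I))+2D(\mu'\|\mathcal N(0,I))$$
whenever $\mu$ is centered, where $W_2$ is the quadratic Wasserstein distance. Apply it to the laws of $(X_j-a_j)/\sqrt{\nu_j}$ and $(X_l-a_l)/\sqrt{\nu_l}$, and cancel the second moments. We obtain a coupling with
$$\mathbb E\langle X_j-a_j,X_l-a_l\rangle\ge n\sqrt{\nu_j\nu_l}.$$

Draw $m$ from $Q$, then a uniform ordered pair $j\ne l$, and then $(Z,Z')$ from this coupling. Both $Z$ and $Z'$ have the law of $X$ under $Q$. By (T), we have $\mathbb E_Q|X|^2=nS+o(n)$ and
$$h_Q(X|M,J)\ge\tfrac n2\log(2\pi eD_0)-o(n).$$
Also $\operatorname{avg}_{j\ne l}\langle a_j,a_l\rangle\ge-\operatorname{avg}_j|a_j|^2/(L-1)$. Jensen's inequality therefore gives
$$\mathbb E|Z-Z'|^2\le2n(S-D_0)+o(n).$$

Two inputs $z\in A_j$ and $z'\in A_l$ produce the same message and different outputs at $\mathbb T_A$. For every $y$, terminal $\mathbb T_B$ disagrees with at least one of these outputs. With $\Phi$ the standard normal distribution function, the two conditional disagreement probabilities thus sum to at least
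$$2\Phi(-|z-z'|/2)\ge c_\delta\, e^{-(1+\delta)|z-z'|^2/8},$$
where $\delta>0$ is arbitrary and $c_\delta>0$ depends only on $\delta$. Averaging and using convexity,
$$P_n\ge\tfrac12c_\delta P(\Omega)\exp\big(-(1+\delta)n(S-D_0)/4-o(n)\big).$$
Letting $\delta\to0$ completes the proof. ∎

## Appendix III: Proof of Theorem 2

Call a cell of transcript $m$ *light* if its probability is at most $P(M=m)/n^2$, and *heavy* otherwise. We claim that the total probability of the light cells tends to zero.

Suppose instead that it is at least $2\eta>0$ along a subsequence. Keep the transcripts whose light cells have conditional probability at least $\eta$. The light cells of these transcripts have total probability at least $\eta$. For large $n$, each carries at most a fraction $1/(\eta n^2)\le1/(2n)$ of the light probability of its transcript. Lemma 3, with $s=0$, $L=n$ and $r=R$, then gives $E\le(S+\frac14)(1-e^{-2R})$. This contradicts (2).

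Each transcript has at most $n^2$ heavy cells. After running the code, each terminal announces which heavy cell has its output as its label, or that none does. If the terminals name the same cell, they keep their outputs, which are then equal. Otherwise both use the default. They now always agree. The default is used only on a disagreement or a light cell, and so with vanishing probability. ∎
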